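# Data From Dempsterian-Shaferian Belief Networks: Expressive Power and Hardness of Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kłopotek [15] defined Dempster-Shafer (DS) belief networks whose conditionals may carry negative masses, and studied their recovery from data. We ask which data a small network of this kind can describe. We consider binary variables, focal sets that are Cartesian products, explicitly tabulated conditionals, and non-negative joint masses.

Up to inverse-polynomial error in total variation, the margins of such networks are exactly the gap distributions. These are the distributions whose probabilities are differences of two counting functions, divided by a given integer. Both translations take polynomial time. The networks we construct use auxiliary variables and have logarithmic in-degree.

Consequently, distinguishing a marginal belief of at least 2/3 from one of at most 1/3, without any evidence, is complete for promise-AWPP. No polynomial-time algorithm samples from all networks within a constant error below 1/2 unless NP = RP. Networks built from one fixed finite set of tables already simulate bounded-error quantum computation. The main construction uses secure multiparty computation to keep the joint masses non-negative.

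**Keywords:** Dempster-Shafer belief network; sample generation; conditional beliefs; gap functions; secure computation.

## 1 Introduction

A Bayesian network is both a factorization of a distribution and a procedure for producing data: one visits the nodes in order and draws each value from its table. This limits what a small Bayesian network can express. Even with hidden variables, it describes only distributions that are easy to sample.

The DS belief networks of [15] keep the factorization. They also have a frequency interpretation, in which the mass of a set is the fraction of a population on which a measurement returns that set. Their conditionals, however, are pseudo-belief functions, which may have negative masses. Suppose that the conditionals combine to a genuine belief function, so that the population exists. Which populations can a small network then describe?

We answer this for binary variables whose values may be left undetermined. Expanding the factorization writes each joint mass as an exponentially long signed sum of easily computed terms. We show that, if auxiliary variables and an arbitrarily small inverse-polynomial error are allowed, this is the only restriction. The class contains every Markov random field given by rational tables, whatever its graph. It also contains distributions that cannot be sampled efficiently unless NP = RP.

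Section 2 gives the definitions, and Section 3 states the results we borrow. Section 4 discusses earlier work. Section 5 turns circuits with signed gates into networks. Section 6 builds the required circuits and ends with the main result, Theorem 5. Section 7 draws the consequences for sample generation, and Section 8 concludes.

## 2 Formal Definition of Networks and Gap Distributions

Let $V$ be a finite set of variables with domain $\{0,1\}$. We assume that every focal set is a Cartesian product, as it is under the composite measurement of [15]. Write $0$, $1$ and $?$ for $\{0\}$, $\{1\}$ and $\{0,1\}$. A focal set is then a **row** $s\in\{0,1,?\}^V$, and a mass function $m$ is a probability distribution on rows. A variable is **precise** if it equals $?$ with probability zero.

The **commonality** of a row $F$ is
$$Q(F)=\sum_{s\supseteq F}m(s).$$
Any other non-empty set has the commonality of the smallest row containing it. Masses are recovered by applying, in each coordinate,
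$$m(0)=Q(0)-Q(?),\qquad m(1)=Q(1)-Q(?),\qquad m(?)=Q(?).\tag{1}$$
Hence marginalizing out a variable replaces $Q$ by
$$Q(0,\cdot)+Q(1,\cdot)-Q(?,\cdot).\tag{2}$$
We write $Q^{\downarrow A}$ for the commonality of the margin on $A\subseteq V$.

Dempster's rule multiplies commonalities, up to a normalizing constant. In a directed acyclic graph (dag), let $pa(v)$ be the set of parents of $v$, and let $fa(v)=pa(v)\cup\{v\}$ be its family. A **conditional** in the sense of [15] is a signed mass function with non-negative commonalities whose combination with the margin on $pa(v)$ is the margin on $fa(v)$. We store conditionals by their commonalities.

**Definition 1.** A **network** is a dag on $V$ together with non-negative rational tables $k_v(F_v\mid F_{pa(v)})$ such that
$$k_v(0\mid\cdot)+k_v(1\mid\cdot)-k_v(?\mid\cdot)=1\tag{3}$$
and $Q=\prod_v k_v$ is the commonality of a non-negative mass function. Its **size** is the number of bits needed to write out the dag and all table entries.

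This agrees with the notion in [15].

**Theorem 1.** *The tables of a network are conditionals of its joint belief function, and every other choice of conditionals has the same combination. Conversely, suppose that a belief function with rational masses on rows equals the combination of its conditionals along a dag, for every choice of them. Then it is given by a network on that dag.*

*Proof.* Order the variables topologically. By (2) and (3), removing variables from the end gives $Q^{\downarrow\le v}=Q^{\downarrow<v}k_v$. Removing the non-parents of $v$ then gives $Q^{\downarrow fa(v)}=Q^{\downarrow pa(v)}k_v$.

Wherever $Q^{\downarrow<v}$ is positive, so is $Q^{\downarrow pa(v)}$. There every conditional agrees with $k_v$ up to its normalizing constant. By induction on $v$, all choices have the same normalized product.

For the converse, take $k_v=Q^{\downarrow fa(v)}/Q^{\downarrow pa(v)}$, with value 1 where the denominator vanishes. These tables satisfy (3). Their product is proportional to $Q$, and marginalizing out all variables shows that the constant is 1. ∎

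The second notion comes from the gap functions of Fenner, Fortnow and Kurtz [9].

**Definition 2.** A **gap description** of a probability distribution $p$ on $\{0,1\}^n$ consists of a positive integer $C$, written in binary, and a Boolean circuit computing $\chi:\{0,1\}^n\times\{0,1\}^\ell\to\{-1,0,1\}$, such that
$$p(y)=\frac1C\sum_w\chi(y,w).$$
A family of distributions is a family of **gap distributions** if it has gap descriptions of polynomial length.

Allowing $\chi$ to output integers of polynomial bit length changes nothing. Indeed, an integer $a$ with $|a|\le2^j$ equals $\sum_{0\le i<2^j}\operatorname{sgn}(a)\,[i<|a|]$, where $[\cdot]$ denotes an indicator.

**Definition 3.** A promise problem is in **promise-AWPP** if its instances can be mapped in polynomial time to gap descriptions on one bit, with $p(1)\ge2/3$ for yes-instances and $p(1)\le1/3$ for no-instances.

Fenner [8] takes $C$ to be a power of two. The rounding and amplification in the proofs of Theorems 5 and 6 show that this gives the same class. The class contains bounded-error quantum polynomial time, BQP [10].

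Distances between distributions are total variation distances.

## 3 Prerequisites from the Theory of Computation

We use three published results. Only the first is needed for the main theorem.

**Perfectly secure computation** (Ben-Or, Goldwasser and Wigderson [6]; full proof in [2]). Let $\Phi(z_1,\dots,z_N)$ be given by a Boolean circuit, and let $t<N/3$. One can construct in polynomial time a polynomial-time synchronous protocol for $N$ parties, using private channels and fair coins, with the following property.

Let a fixed set $I$ of at most $t$ parties deviate arbitrarily and keep a record of what they see. There is a simulator such that, for every input vector $z$, this record and the outputs of the other, honest, parties have *exactly* the joint distribution of the following experiment.

1. The simulator sees only $z_I$ and chooses replacement inputs $z'_I$.
2. Every honest party outputs $y=\Phi(z'_I,z_{\bar I})$.
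3. The simulator is told $y$ and produces the record.

We run the protocol over a field of characteristic two, so fair coins suffice. Its broadcasts are implemented by deterministic polynomial-time Byzantine agreement [11].

**Unique solutions** (Valiant and Vazirani [20]). If a bounded-error polynomial-time algorithm decides satisfiability of formulas that have at most one satisfying assignment, then NP = RP.

**Quantum threshold theorem** (Aharonov and Ben-Or [1]). There is a constant $\rho_0>0$ with the following property. For any fixed $\varepsilon>0$, a BQP computation can be compiled in polynomial time into a circuit of fresh qubits, one- and two-qubit Clifford gates and Toffoli gates. This circuit is followed by a standard-basis measurement and polynomial-time classical decoding. The answer is wrong with probability at most $\varepsilon$, even if each gate independently suffers a fault with probability at most $\rho_0$.

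## 4 Sample Generation in the Literature

### 4.1 Bayesian Networks

Henrion's logic sampling [12] draws from a Bayesian network in one pass. It therefore estimates unconditional marginals to any inverse-polynomial additive error in polynomial time. Dagum and Luby [7] proved that additive approximation becomes NP-hard when one conditions on evidence.

### 4.2 Belief Functions

Orponen [18] proved that exact evaluation of Dempster's rule is #P-complete. Wilson [21] gave a Monte Carlo method that is efficient when the conflict is bounded, and Moral and Wilson [17] proposed Markov chain methods for high conflict. These methods combine belief functions with non-negative masses.

Conditionals obtained by dividing commonalities, as in Shenoy [19] and in [15], need not be of that kind. The closest work to ours is Kłopotek's sampler [16], which handles such conditionals for a restricted class of networks. It requires that no two parents of a node be adjacent and that certain derived probabilities be non-negative. That paper also gives examples of conditionals whose combination has negative masses.

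### 4.3 Signed Computation

Barrett, de Beaudrap, Hoban and Lee [4] showed that machines and circuits with signed transition weights capture AWPP. Becsi and Hoban [5] study Bayesian networks whose hidden variables have signed distributions. We take the signed circuit model from [4].

### 4.4 What These Results Leave Open

The examples of [16] leave open whether sampling is easy whenever the joint masses are non-negative. The signed models do not settle this, because they require positivity only at the outputs. A DS network requires it jointly on all variables, including the auxiliary ones.

We obtain this positivity by hiding the intermediate values of a computation. Using multiparty protocols to protect the wires of a circuit is an idea of Ishai, Sahai and Wagner [14], and propagating an invalid symbol after tampering appears in [13]. Zero-error multiparty computation has also been used against non-physical noise in Hamiltonian complexity [3].

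## 5 Safe Circuits: Definition and Properties

Fix a finite alphabet $\Sigma$ with at least two symbols.

**Definition 4.** A **signed circuit** is an acyclic arrangement of gates. Each gate has at most three input wires and between one and three output wires. Each wire leaves one gate and enters at most one gate. Among the wires entering no gate, $n$ are designated **terminals**.

Gate $g$ has a rational matrix $M_g(b\mid a)$, indexed by its output and input symbols, with $\sum_bM_g(b\mid a)=1$. Terminals are read through a rational stochastic matrix $\nu(y\mid o)$, where $y\in\{0,1\}$ and $o\in\Sigma$.

For any matrices $A_g$ of the same shapes as the $M_g$, put
$$W[(A_g)](y)=\sum_{\text{wire values}}\ \prod_gA_g(b_g\mid a_g)\prod_{j=1}^n\nu(y_j\mid o_j),$$
where $o_j$ is the value of terminal $j$. If all column sums of the $A_g$ are 1, then $\sum_yW[(A_g)](y)=1$.

**Definition 5.** Let $u$ be a strictly positive rational probability vector on $\Sigma$ with $\sum_o\nu(1\mid o)u(o)=1/2$, and let $0<\eta\le1$ be rational. Put
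$$B_g(b\mid a)=\prod_eu(b_e),$$
where $e$ runs over the output wires of $g$. An **$\eta$-fault** at $g$ is a matrix $A$ with $|A/B_g-1|\le\eta$ entrywise. The circuit is **$(u,\eta)$-safe** if $W\ge0$ whenever any set of gates, possibly empty, is replaced by $\eta$-faults.

A fault need not have column sums 1. It can reweight the computation according to the values it receives.

**Theorem 2.** *Let a $(u,\eta)$-safe circuit satisfy $|M_g/B_g|\le K$ entrywise, where $K\ge1$ is rational. Let $0<\rho<1$ be rational. There is a network with a block of $O(\log(2K/\eta\rho))$ variables for each gate, and with precise variables $Y_1,\dots,Y_n$, that has the following properties.*

*(a) The margin on $Y$ is $W[(\lambda_gM_g+(1-\lambda_g)B_g)]$, where $1-\rho\le\lambda_g\le1$.*

*(b) A block variable has parents only in its own block and in the blocks of the gates feeding its gate. The parents of $Y_j$ form the block of the gate feeding terminal $j$. Each table depends only on these gates, their connections, and $u,\nu,\eta,\rho,K$. The tables are computable in time polynomial in $K/\eta\rho$ and the length of the data.*

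*(c) Each block contains a $?$ with probability at most $\rho$. Every non-zero commonality of a family is at least an inverse polynomial in $K/\eta\rho$.*

*Proof.* Call a matrix **split** if it has the form $\phi(a)\prod_e\pi_e(b_e)$, where $\phi>0$ and each $\pi_e$ is a probability vector. We give each block matrix-valued masses whose commonalities are all split. In Steps 1 and 2 we fix a gate and omit its index.

*Step 1: split matrices near $B$.* Fix $c_0\in\Sigma$. For $c\ne c_0$, put $h_c(b)=[b=c]-u(c)$. These functions have mean zero under $u$ and absolute value at most 1. Every function $\varphi$ on $\Sigma$ satisfies
$$\varphi=\mathbb E_u\varphi+\sum_{c\ne c_0}(\varphi(c)-\varphi(c_0))h_c .$$
Apply this in each output coordinate of $M/B$. The constant term is the column sum of $M$, so
$$\frac{M(b\mid a)}{B(b\mid a)}=1+\sum_\omega\psi_\omega(a)\prod_{e\in I_\omega}h_{\omega_e}(b_e),\qquad|\psi_\omega|\le8K.$$
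Here $\omega$ specifies a non-empty set $I_\omega$ of output wires and a symbol $\omega_e\ne c_0$ for each of them.

Put $\gamma=\eta/10$ and $\kappa=\gamma^4/K$. For each $\omega$ and each $\sigma\in\{\pm1\}^{I_\omega}$, define
$$\Pi_{\omega,\sigma}=B\cdot\Big(1-\frac{\kappa\,\psi_\omega(a)\prod_e\sigma_e}{(2\gamma)^{|I_\omega|}}\Big)\prod_{e\in I_\omega}\big(1+\gamma\sigma_eh_{\omega_e}(b_e)\big).$$
There are at most four factors after $B$, each within $\gamma$ of 1. Thus this matrix is split, and
$$|\Pi_{\omega,\sigma}/B-1|\le(1+\gamma)^4-1\le\eta/2 .$$
Summing over the signs gives
$$\sum_\sigma(\Pi_{\omega,\sigma}-B)=-\kappa B\,\psi_\omega\prod_{e\in I_\omega}h_{\omega_e}.$$
List all these matrices as $\Pi_1,\dots,\Pi_d$. Then $d\ge2$, and $d$ is bounded in terms of $|\Sigma|$. Each $2\Pi_i-B$ is an $\eta$-fault, and
$$\sum_{i=1}^d(2\Pi_i-B)=dB-2\kappa(M-B).\tag{4}$$

*Step 2: the block.* Let $r$ be the least integer with $2^r\ge(d+2)/(2\kappa\rho)$. The block consists of $d$ groups of $r$ variables. A **point** is a row without $?$. An **$i$-line** has $?$ throughout group $i$ and nowhere else. The **blank** row has $?$ everywhere. Put
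$$Z=1+d\,2^{r(d-1)}+2\kappa\,2^{rd},$$
$$T(\text{point})=\frac{2\kappa M}{Z},\qquad T(i\text{-line})=\frac{2\Pi_i-B}{Z},\qquad T(\text{blank})=\frac BZ,$$
and let $T$ vanish on all other rows. By (4),
$$\sum_sT(s)=\lambda M+(1-\lambda)B,\qquad 1-\lambda=\frac{1+(d+2\kappa)2^{r(d-1)}}Z\le\rho.\tag{5}$$

Now consider $\widehat T(F)=\sum_{s\supseteq F}T(s)$. There are three cases.

- If $F$ has a $?$ in at least two groups, only the blank row contributes. Then $\widehat T(F)=B/Z$.
- If $F$ has a $?$ in group $i$ and in no other group, one $i$-line also contributes. Then $\widehat T(F)=2\Pi_i/Z$.
- If $F$ is a point, the contributions come from $F$, one line of each direction, and the blank row. By (4), $\widehat T(F)=(1+d+2\kappa)B/Z$.

So $\widehat T(F)$ is always split.

*Step 3: the joint masses.* Put
$$m\big((s_g),y\big)=W[(T_g(s_g))](y),\qquad y\in\{0,1\}^n.$$
Every non-zero $T_g(s_g)$ is a positive multiple of $M_g$ or of an $\eta$-fault. Safety gives $m\ge0$. Multilinearity and (5) give (a) and show that the total mass is 1.

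*Step 4: the factorization.* The commonality of $m$ at $((F_g),y)$ is $W[(\widehat T_g(F_g))](y)$. Write $\widehat T_g(F_g)=\phi_{g,F_g}\prod_e\pi_e$. Each $\pi_e$ depends only on the row assigned to the gate that $e$ leaves. The sum over wire values separates into the factors
$$k_g(F_g\mid\cdot)=\sum_a\phi_{g,F_g}(a)\prod_{e\text{ entering }g}\pi_e(a_e),\qquad k_{Y_j}(y_j\mid\cdot)=\sum_o\nu(y_j\mid o)\,\pi_{e_j}(o),$$
where $e_j$ is terminal $j$. The remaining wires contribute 1. Set $k_{Y_j}(?\mid\cdot)=0$.

For fixed parent rows, $k_g$ is the commonality of
$$s\longmapsto\sum_{a,b}T_g(s)(b\mid a)\prod_{e\text{ entering }g}\pi_e(a_e).$$
This is a mass function: the column sums of each $T_g(s)$ are non-negative, and they add up to 1 over $s$. It gives the blank row mass $1/Z_g$, so all its marginal commonalities are positive.

Order the variables of the block. Divide the commonality of each initial segment by that of the preceding segment. By (2), the quotients satisfy (3), and their product is $k_g$. These are the required tables. Each has $2^{O(r)}$ entries and is computed by $2^{O(r)}$ operations on rationals of polynomial length. This proves (b).

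Finally, block $g$ is a point with probability $2\kappa2^{rd}/Z_g\ge\lambda_g$. Any given blocks are all blank with probability $\prod1/Z_g$, and the family of a block variable lies within four blocks. The probability that $Y_j$ has a given value and its parent block $g$ is blank is $1/(2Z_g)$. This proves (c). ∎

## 6 Construction of a Network from a Gap Description

For now, suppose that
$$p(y)=2^{-q}\sum_{w\in\{0,1\}^\ell}\chi(y,w)\qquad\text{and}\qquad p(y)\ge2^{-q}\ \text{ for all }y.\tag{6}$$
Let $t$ be the least power of two with $t\ge\max(2,q,n+\ell+1)$. Let $L$ be the least positive integer with $2^L\ge6(t^2L+1)$. Put
$$N=t^2L,\qquad R=\frac t{t-1}.$$
Then $L=O(\log t)$, $t<N/3$ and $2\le R^t\le4$.

**Definition 6.** A **signed coin** takes the value $\theta\in\{\pm1\}$ with weight $(1+R\theta)/2$.

Its total weight is 1. Its mean and its total absolute weight are both $R$. Thus any $t$ signed coins have total absolute weight at most 4, while all $N$ together have exponentially large absolute weight.

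We first obtain $p$ from these coins in a way that no $t$ of them can disturb.

**Theorem 3.** *Under (6), one can construct in polynomial time a Boolean circuit $\Phi$ with inputs $z_i=(\theta_i,x_i)$, $1\le i\le N$, where $\theta_i\in\{\pm1\}$ and the $x_i$ are bit strings, with the following property. Fix at most $t$ of the $z_i$ arbitrarily. Average the others independently, using signed coins for the $\theta_i$ and fair coins for the $x_i$. Then the event $\Phi=y$ has weight $p(y)$.*

*Proof.* Put $\Gamma=2^{n+\ell+1-q}\le2^t$ and
$$f(\theta)=\Gamma\sum_{A\subseteq\{1,\dots,N\},\ |A|\le t}\ \prod_{i\in A}\Big(1-\frac{\theta_i}R\Big)\prod_{i\notin A}\frac{\theta_i}R .$$
There are at most $(N+1)^t$ terms, and $|1-\theta_i/R|\le3/R$. Since $R^N\ge2^{tL}$,
$$|f(\theta)|\le\Gamma\,\big(3(N+1)2^{-L}\big)^t\le1 .$$
The values of $f$ are dyadic rationals. They are computable in polynomial time, by summing the coefficients of degree at most $t$ in $\prod_i(\theta_i/R+(1-\theta_i/R)X)$.

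Fix the coordinates in a set $I$ with $|I|\le t$. Averaging any other coordinate replaces it by $R$. Only terms with $A\subseteq I$ survive, so the average of $f$ is
$$\Gamma\prod_{i\in I}\Big(\frac{\theta_i}R+1-\frac{\theta_i}R\Big)=\Gamma.\tag{7}$$

The circuit $\Phi$ uses the bitwise exclusive-or of all the $x_i$ as its random string. This string is uniform whatever $x_I$ is. The circuit draws $(y,w)$ uniformly and outputs $y$ with probability $(1+f(\theta)\chi(y,w))/2$. Otherwise it outputs a fresh uniform string. For fixed $\theta$, the probability of output $y$ is
$$\frac{1+f2^{q-\ell}p(y)}{2^{n+1}}+\frac{1-f2^{q-\ell-n}}{2^{n+1}}=2^{-n}+\frac{f(\theta)}\Gamma\big(p(y)-2^{-n}\big).$$
By (7), its average is $p(y)$. ∎

We now define a signed circuit over $\Sigma=\{0,1,\bot\}$, coding signs as bits. All its gates have at most two input and two output wires. It has two parts.

- The **protocol part** is the secure protocol for $\Phi$, unrolled into a circuit. Party $i$ owns one signed coin, the fair coins for $x_i$ and for its protocol randomness, and the Boolean and copying gates that perform its computations. Messages are wires between gates of different owners.
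- For each $j\le n$, a separate Boolean **voting circuit** receives the $j$-th output bit of every party and puts their majority on terminal $j$. Each of its inputs and gates has a path to that terminal.

A gate that receives any $\bot$ emits $\bot$ on all its output wires. The readout $\nu$ keeps $0$ and $1$ and turns $\bot$ into a fair bit. Let $G$ be the total number of gates, and put
$$\eta=\frac1{100\,G\,4^L},\qquad u(0)=u(1)=\frac\eta2,\qquad u(\bot)=1-\eta .$$

**Theorem 4.** *Under (6), this circuit satisfies $W[(M_g)]=p$ and is $(u,\eta)$-safe.*

*Proof.* The first claim follows from correctness of the protocol and Theorem 3.

For the second, fix $y$ and a set of faults $B_g(1+\xi_g)$, where $|\xi_g|\le\eta$. Let $E$ be the set of faulty gates in the protocol part. Let $H$ be the set of indices of voting circuits that contain a fault. Put
$$\zeta=(1+\eta)^{3G}-1<1/24 .$$

*Step 1: the voting circuits.* Let $\Lambda_j$ be the weight of $y_j$ in voting circuit $j$, as a function of its inputs. If $j\notin H$, then $\Lambda_j=1/2$ when some input is $\bot$. Otherwise $\Lambda_j$ indicates whether the majority is $y_j$.

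Let $j\in H$, and first omit the factors $1+\xi_g$. The voting circuit is then stochastic. Its last faulty gate, in a topological order, emits only $\bot$ with probability at least $(1-\eta)^2$. In that event $\bot$ reaches the terminal. So the probability of $y_j$ lies between $(1-\eta)^2/2$ and $(1+\eta)^2/2$.

All weights in the voting circuits are non-negative. Restoring each omitted factor therefore changes the result by a factor in $[1-\eta,1+\eta]$. Hence, for all inputs,
$$\prod_{j\in H}\Lambda_j=2^{-|H|}(1+\delta),\qquad|\delta|\le\zeta,\tag{8}$$
where $\delta$ is a function of those inputs.

*Step 2: expanding the other faults.* Let $b$ assign symbols to all output wires of gates in $E$, and let $B(b)=\prod_eu(b_e)$. Expanding $\prod_{g\in E}(1+\xi_g)$ gives
$$W(y)=\sum_bB(b)\sum_{P\subseteq E}W_{b,P}.\tag{9}$$
Here $W_{b,P}$ is the weight obtained when the gates of $E$ emit the constants $b$ and the factor $\prod_{g\in P}\xi_g$ is inserted. The signed coins are the only gates with negative entries. So (8) gives
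$$|W_{b,P}|\le2R^N\eta^{|P|}.\tag{10}$$

Let $U=U(b)$ be the set of gates in $E$ that emit at least one symbol other than $\bot$. Which wires of the protocol part carry $\bot$ is determined by $b$. Call them **dead**, and call the others **live**.

Let $J$ consist of $H$ and the indices of the voting circuits with a dead input. Write $y'\sim y$ if $y'$ and $y$ agree outside $J$. By (6),
$$p_b:=2^{-|J|}\sum_{y'\sim y}p(y')\ge2^{-q}.$$

*Step 3: terms with $|U|+|P|\le t$.* Let $I$ be the set of owners of the gates in $U\cup P$. Then $|I|\le t$.

Consider the following run of the protocol on bits. Gates in $U$ emit the values prescribed by $b$, with $\bot$ replaced by $0$. All other gates work normally, including those in $E\setminus U$. Only parties in $I$ deviate in this run. If one of their input coins belongs to $U$, they ignore the corresponding input bit. Let their record contain the values of all wires entering or leaving their gates.

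Use the same coins in this run and in the circuit defining $W_{b,P}$. By induction in topological order, every live wire has the same value in both. Coins used only in the run on bits have total weight 1 and affect no live wire.

By security, all honest parties output a common string $\mathrm{out}$. They form a majority. Therefore
$$W_{b,P}=2^{-|J|}\sum_{y'\sim y}\Big\langle(1+\delta)\prod_{g\in P}\xi_g\cdot[\mathrm{out}=y']\Big\rangle.\tag{11}$$
The angle brackets denote the average over all coins, with their signed weights. The arguments of $\delta$ and of the $\xi_g$ are read from the run on bits, with dead wires replaced by $\bot$. For fixed $y'$, these arguments are functions of the record.

We claim that, for every function $\varphi$ of the record with $|\varphi|\le1$,
$$\big\langle[\mathrm{out}=y']\big\rangle=p(y'),\qquad\big|\big\langle\varphi\cdot[\mathrm{out}=y']\big\rangle\big|\le4p(y').\tag{12}$$
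Simulation is exact for each input vector, so it remains exact under signed averaging of the inputs. In the simulated experiment, fix $z_I$ and the simulator's randomness. This fixes $z'_I$. It also fixes the record that the simulator would produce on being told $y'$. By Theorem 3, averaging over the honest inputs gives $p(y')$ times the value of $\varphi$ on that record. The remaining average has total weight 1 and total absolute weight $R^{|I|}\le4$. This proves (12).

From (8), (11) and (12),
$$W_{b,\emptyset}\ge(1-4\zeta)\,p_b,\qquad|W_{b,P}|\le8\eta^{|P|}p_b.\tag{13}$$

*Step 4: summation.* We have $\sum_{P\ne\emptyset}\eta^{|P|}\le\zeta$. So, for each $b$ with $|U|\le t$, (13) gives
$$\sum_{|P|\le t-|U|}W_{b,P}\ge(1-12\zeta)\,p_b\ge2^{-q-1}.$$
The assignment consisting only of $\bot$ has $U=\emptyset$ and $B(b)\ge(1-\eta)^{2G}\ge1/2$. The terms of (9) with $|U|+|P|\le t$ thus contribute at least $2^{-q-2}$.

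Under $B$, each gate of $E$ belongs to $U$ independently with probability at most $2\eta$. The coefficient of $X^i$ in $(1+2\eta X)^G(1+\eta X)^G$ is at most $(3G\eta)^i/i!$. By (10), the remaining terms of (9) have total absolute value at most
$$2R^N\sum_{i>t}\frac{(3G\eta)^i}{i!}\le2\cdot4^{tL}(3G\eta)^t=2\,(0.03)^t<2^{-t-2}\le2^{-q-2}.$$
Hence $W(y)>0$. ∎

We can now state the main result.

**Theorem 5.**

*(a) From a network one can compute, in polynomial time, a gap description of its mass function or of any specified margin.*

*(b) Let $p$ have a gap description of length $\mathcal N$, and let $1/\varepsilon\ge2$ be an integer. In time polynomial in $\mathcal N/\varepsilon$ one can construct a network with precise variables $Y_1,\dots,Y_n$ whose margin is within $\varepsilon$ of $p$. Its in-degree is $O(\log(\mathcal N/\varepsilon))$. Every non-zero commonality of a family is at least an inverse polynomial in $\mathcal N/\varepsilon$. A row contains a $?$ with probability at most $\varepsilon$.*

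*Proof.* (a) Code rows by bits. By (1), each mass is a sum over rows $F$ of $\prod_vk_v(F_v\mid F_{pa(v)})$, with easily computed coefficients in $\{-1,0,1\}$. A margin requires one further summation. Let $C$ be the product of the denominators of all table entries. After multiplication by $C$, every term is an integer computable in polynomial time. The remark after Definition 2 now applies.

(b) We first arrange (6). Let $j$ be the least integer with $2^j\ge4C/\varepsilon$. Put
$$c=\lfloor2^j/C\rfloor-1,\qquad\alpha=cC/2^j,\qquad p'=\alpha p+(1-\alpha)2^{-n}.$$
Then $0<1-\alpha\le\varepsilon/2$, so $p'$ is within $\varepsilon/2$ of $p$. Moreover,
$$2^{j+n}p'(y)=2^nc\sum_w\chi(y,w)+2^j-cC$$
is a positive integer. Thus $p'$ has a description of polynomial length satisfying (6), with $q=j+n$.

Apply Theorem 4 to $p'$. Then apply Theorem 2 with $K=8/\eta^2$ and $\rho=\varepsilon/(2G)$. The numbers $G$, $4^L$, $1/\eta$, $K$ and $1/\rho$ are all polynomial in $\mathcal N/\varepsilon$.

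By Theorem 2(a), the margin on $Y$ is a mixture of the outputs of circuits in which some gates $M_g$ are replaced by $B_g$. By safety, each of these outputs is a probability distribution. The component $p'$ has weight at least $1-G\rho=1-\varepsilon/2$. So the margin is within $\varepsilon$ of $p$. The other claims follow from Theorem 2(b) and (c). ∎

For example, a Markov random field on binary variables with non-negative rational tables has a gap description of polynomial length. After clearing denominators, $C$ is its partition function. The field is therefore within $\varepsilon$ of a margin of a polynomial-size network, whatever its graph. Constructing that network requires the partition function to be supplied.

## 7 When Sample Generation Fails

**Theorem 6.**

*(a) Given a network and a variable $Y$, distinguishing $Bel(Y=1)\ge2/3$ from $Bel(Y=1)\le1/3$ is complete for promise-AWPP under polynomial-time many-one reductions.*

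*(b) Fix $c<1/2$. Suppose that a randomized polynomial-time algorithm, given any network, outputs a row whose distribution is within $c$ of the mass function. Then NP = RP.*

*Proof.* (a) The number $Bel(Y=1)$ is the probability that the row has $1$ at $Y$. Membership follows from Theorem 5(a).

For hardness, start from a gap description as in Definition 3. Replace $x=p(1)$ by $3x^2-2x^3$, the probability for the majority of three independent copies. This again has a gap description of polynomial length, and the thresholds become $7/27$ and $20/27$. Apply Theorem 5(b) with $\varepsilon=1/20$.

(b) For a formula with at most one satisfying assignment, let $p(1)$ be the number of such assignments, and let $p(0)=1-p(1)$. This has a gap description with $C=1$. Apply Theorem 5(b) with a fixed $\varepsilon<1/2-c$. The sampled value of $Y$ decides satisfiability with probability at least $1-c-\varepsilon>1/2$. Repetition and the Valiant–Vazirani theorem give NP = RP. ∎

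These networks have logarithmic in-degree. With bounded in-degree, and even with a fixed stock of tables, we obtain hardness under a different assumption.

**Theorem 7.** *There is a finite set of tables with the following property. For every language in BQP and every fixed $\varepsilon>0$, one can map each input in polynomial time to a network using only these tables, in which a designated precise variable gives the correct answer with probability at least $1-\varepsilon$. Hence a polynomial-time sampler for these networks, with constant error below $1/2$, would imply BQP = BPP.*

*Proof.* Take $\Sigma=\{0,1\}^2$ and use Wootters' phase-point operators [22],
$$\Omega_{(\alpha,\beta)}=\tfrac12\big(\mathrm{Id}+(-1)^\alpha\sigma_z+(-1)^\beta\sigma_x+(-1)^{\alpha+\beta}\sigma_y\big).$$
They have trace 1 and form a basis of the Hermitian $2\times2$ matrices. Use their tensor products for several qubits.

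Represent a quantum gate $\mathcal E$ by $\mathcal E(\Omega_a)=\sum_bM(b\mid a)\Omega_b$. Preservation of trace makes the column sums 1. The gates listed in Section 3 have rational matrices. Standard-basis measurement is the readout $\nu(y\mid(\alpha,\beta))=[y=\alpha]$.

Let $u$ be uniform. Then $B_g$ represents the map that discards its input and prepares the maximally mixed state. Its Choi matrix is positive definite. So there is a constant $\eta>0$ for which every $\eta$-fault represents a completely positive map. Circuits of completely positive maps give non-negative measurement weights. Thus every circuit over the listed gates is $(u,\eta)$-safe.

Apply Theorem 2 to the circuit given by the threshold theorem, with a constant $\rho\le\rho_0$. The numbers $K,\eta,\rho$ are constants, so only finitely many different tables occur. By Theorem 2(a), the margin on $Y$ is the measured output under independent depolarizing faults of probability at most $\rho_0$.

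Finally, append the classical decoder, with one precise variable for each of its Boolean gates. The table of such a variable is the indicator of the gate's output, with any $?$ among the parents read as $0$, and has $k(?\mid\cdot)=0$. This adds finitely many tables. The last claim follows as in Theorem 6(b). ∎

In contrast, the tables of the networks in Theorem 5(b) are easy to estimate from data once the dag is known.

**Theorem 8.** *Let a network have families of size at most $\Delta$, and let every non-zero commonality of a family be at least $\tau$. Let $0<\varepsilon,\delta<1$. Estimate each table by quotients of empirical commonalities, using 1 where the denominator is zero, from*
$$O\big(25^\Delta|V|^2\varepsilon^{-2}\tau^{-1}\log(3^\Delta|V|/\delta)\big)$$
*independent rows. With probability at least $1-\delta$, the product of the estimated tables has masses $\widehat m$, possibly signed, satisfying $\|\widehat m-m\|_1\le\varepsilon$.*

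*Proof.* Put $\alpha=\varepsilon/(2|V|5^\Delta)$. Every non-zero commonality of a parent set is also at least $\tau$. By the Chernoff bound, with probability at least $1-\delta$, all non-zero family and parent commonalities are estimated within relative error $\alpha/3$. Zeros are estimated exactly.

Wherever the parent commonality is positive, we then have $\widehat k_v=k_v(1+e_v)$ with $|e_v|\le\alpha$. Put $e_v=0$ elsewhere. As in Theorem 1, those other entries do not affect the product. So
$$\widehat Q=Q\prod_v(1+e_v).$$
By (1), $e_v$ is the commonality of a signed mass function of $\ell_1$ norm at most $5^\Delta\alpha$. Multiplying commonalities amounts to intersecting rows and discarding empty intersections. The $\ell_1$ norm is submultiplicative under this operation. Hence
$$\|\widehat m-m\|_1\le(1+5^\Delta\alpha)^{|V|}-1\le e^{\varepsilon/2}-1\le\varepsilon.\qquad∎$$

For the networks of Theorem 5(b), this number of rows is polynomial.

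## 8 Summary and Outlook

For binary variables with product focal sets, margins of polynomial-size DS belief networks and gap distributions describe the same data, up to inverse-polynomial error. Non-negativity of the joint masses therefore does not make sampling tractable, unless NP = RP. This remains so when almost every row is free of undetermined values, although a network with no undetermined values at all is a Bayesian network.

The two directions between networks and data thus differ. Given their dags, the hard networks can be estimated from polynomially many rows. Under the same complexity assumption, rows cannot be generated efficiently from their tables.

We have not optimized the polynomials, whose degrees are large. We also do not claim that the constructed networks satisfy the faithfulness condition, Principle III of [15]. Two questions remain open. The first is whether Theorem 5(b) holds with bounded in-degree, where Theorem 7 gives only quantum computation. The second is which gap distributions are margins of small networks exactly, without approximation.
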